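# How Many Neurons for Function Approximation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep networks approximate smooth functions with exponentially fewer neurons than shallow ones. Liang and Srikant showed that $\Omega(\log(1/\varepsilon))$ neurons are necessary for uniform error $\varepsilon$ and that $O(\log^2(1/\varepsilon))$ are sufficient. We show that the lower bound is the truth. Every piecewise analytic function on an interval can be approximated with $C\log(1/\varepsilon)$ neurons for small $\varepsilon$, where $C$ is an absolute constant. For every non-affine analytic function and every depth $L\le\log(1/\varepsilon)$, the minimum size is $\Theta(L\varepsilon^{-1/(2L)})$. We then turn to polynomials in $d$ variables with degree at most $p$ in each. Although such a polynomial can have $(p+1)^d$ monomials, $O(d\log(2p))$ neurons per bit of accuracy suffice as $\varepsilon\to0$, and the dependence on $d$ is optimal. The networks use rectifier linear units (ReLUs) and binary step units. The results rest on one fact: a network can multiply many numbers by a common factor for the price of one multiplication.

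## 1 Introduction

A standard explanation for the usefulness of depth is that deep networks reach high accuracy with few neurons. Liang & Srikant (2017) proved this for a large class of functions. If $|f^{(k)}|\le k!$ on $[0,1]$, then $O(\log^2(1/\varepsilon))$ ReLUs and binary step units give error $\varepsilon$. If $f$ is strongly convex, then depth $L\le\log(1/\varepsilon)$ requires $\Omega(L\varepsilon^{-1/(2L)})$ neurons, and every network requires $\Omega(\log(1/\varepsilon))$. Related bounds for ReLU networks are due to Telgarsky (2016), Yarotsky (2017) and Safran & Shamir (2017). For $x^2$, $\Theta(\log(1/\varepsilon))$ neurons are necessary and sufficient. For general analytic functions a gap remained.

Later work has treated analytic functions in greater generality (E & Wang, 2018; Opschoor et al., 2022; Li et al., 2026), with sizes of order at least $\log^2(1/\varepsilon)$ in one variable. Lai et al. (2026) give rates in terms of width and depth, which match the lower bound up to logarithmic factors in the exponent in part of the range. These constructions approximate $f$ by a polynomial and assign a separate subnetwork to each multiplication.

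One can do better by reading the input digit by digit. At accuracy $2^{-n}$, only about $n/l$ local coefficients matter after $l$ digits. This is used in bit-burst evaluation (Chudnovsky & Chudnovsky, 1990) and appears as rank decay in quantized tensor trains (Lindsey, 2023). It leads to $\sum_l n/l\approx n\log n$ neurons, since each dyadic range of digit positions costs as much as a full multiplication. To reach $O(n)$, we make the same neurons serve many products at once.

We prove the following.

- Every piecewise analytic function on $[0,1]$ has an $\varepsilon$-approximation with $C\log(1/\varepsilon)$ neurons for small $\varepsilon$, with $C$ independent of the function (Theorem 5).
- For every non-affine analytic function, the minimum size at depth $L$ is $\Theta(L\varepsilon^{-1/(2L)})$, uniformly over $1\le L\le\log(1/\varepsilon)$ (Theorem 7 and Corollary 10). This settles, up to constant factors, both questions posed by Liang and Srikant for these functions.
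- Every polynomial in $d$ variables with degree at most $p$ in each has an $\varepsilon$-approximation with $Cd\log(2p)\log(1/\varepsilon)$ neurons for small $\varepsilon$ (Theorem 8). In the bound of Liang and Srikant, $\log(1/\varepsilon)$ is multiplied by at least the number of monomials. The linear dependence on $d$ is optimal.

Several ideas come from elsewhere. Theorem 1 is a mass-production result in the spirit of Uhlig (1974), and its proof is modelled on interference alignment (Cadambe & Jafar, 2008). Lemma 2 uses the Weyl commutation relation and embeds an interval in a power of a small cyclic group, much as in Dvir & Liu (2019). Lemma 3 adapts the baby-step giant-step method of Paterson & Stockmeyer (1973). We take limits of algorithms as in the theory of border rank (Bini, 1980).

Section 2 describes the model. Section 3 gives the upper bounds, Section 4 gives the matching lower bounds, and Section 5 concludes. The remaining proofs are in the appendices.

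## 2 Preliminaries and problem statement

Logarithms are to base 2. Implied constants are absolute unless a dependence is stated.

### 2.1 Feedforward neural networks

A network of *depth* $L$ has $L$ hidden layers. Each hidden unit applies either $\max\{0,z\}$ or $\mathbb I\{z\ge0\}$ to an affine function $z$ of the input and of the units in all earlier layers. The output is an affine function of the input and the hidden units. Weights are arbitrary real numbers, and the *size* is the number of hidden units.

Connections may thus skip layers, as in Yarotsky (2017). Liang and Srikant write down only connections between neighbouring layers, but the neuron count in their Theorem 1 also lets a later layer read digits computed earlier.

A quantity is *available* if it is an affine function of the input and the units built so far. Linear operations on available quantities cost nothing. We use three basic constructions, the first two essentially from Liang & Srikant (2017).

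**(G1)** If a bit $\chi$ and a number $z\in[-M,M]$ are available, one ReLU makes their product available:
$$\chi z=\max\{0,\,z+M(2\chi-1)\}-M\chi .$$

**(G2)** If $u\in[0,1]$ is available, one layer of $B-1$ step units finds its first digit in base $B$. The indicators of the $B$ digit values and the remainder in $[0,1/B]$ are then available. In particular, $n$ step units in $n$ layers give bits $b_l$ with $0\le u-\sum_{l=1}^n b_l2^{-l}\le2^{-n}$.

**(G3)** One layer of $2^t$ step units makes every function of $t$ available bits available. Each unit detects one bit pattern.

### 2.2 Switching programs

Let $b$ range over a set of bit vectors. A *switching program* is a matrix product
$$F(b)=A_TS_T(b)A_{T-1}\cdots A_1S_1(b)A_0 .$$
The $A_j$ are constant complex matrices of any compatible sizes. The $S_j(b)$ are diagonal, and each diagonal entry is either the constant 1 or a $\{0,1\}$-valued function of $b$, called a *switch*. The program comes with a *control network* of step units which, given $b$, makes all the switches available.

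The *cost* of the program is the number of switches plus the size of the control network. Its *depth* is the larger of $T$ and the depth of the control network. A matrix function of $b$ *has cost $N$ and depth $\Delta$* if it is a pointwise limit of programs of cost at most $N$ and depth at most $\Delta$.

The following rules are immediate.

- Constant matrices have cost zero.
- Under products, costs add and depths add.
- Under sums and direct sums, costs add and the depth is the maximum.
- Transposition preserves cost and depth.

Suppose $b$ and a bounded vector $z$ are available. For a program $F$ of cost $N$ and depth $\Delta$, applying (G1) to real and imaginary parts computes $F(b)z$ with at most $2N$ units in $2\Delta$ further layers. If $F$ is only a limit of such programs, the same resources compute $F(b)z$ to any prescribed accuracy, because $b$ takes finitely many values.

### 2.3 Problem statement

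For $f:[0,1]^d\to\mathbb R$, let $N_L(f,\varepsilon)$ be the least size of a network $\tilde f$ of depth at most $L$ with $|f-\tilde f|\le\varepsilon$ everywhere. Put $N(f,\varepsilon)=\min_LN_L(f,\varepsilon)$. We want to know:

1. What is the order of $N(f,\varepsilon)$, and how does it depend on $d$?
2. What is the order of $N_L(f,\varepsilon)$ at each depth $L$?

A function is *analytic* on a closed interval if it is real analytic on a neighbourhood of it. It is *piecewise analytic* on $[0,1]$ if $[0,1]$ splits into finitely many intervals, on each of which it agrees with a function analytic on the closure. Jumps are allowed.

## 3 Upper bounds on function approximations

### 3.1 Approximation of univariate functions

By (G1), multiplying one real number by an $i$-bit number takes $i$ neurons. Our first theorem multiplies $i^{1/20}$ real numbers at the same order of cost.

**Theorem 1 (Shared multiplication).** *Let $h=c\sum_{l=0}^{i-1}b_l2^l$, where $c$ is a constant. The matrix $hI_w$ is a switching program of cost $O(i+w\,i^{19/20})$ and depth $O(\log(2i))$.*

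*Proof.* We choose a family of sets, use it to mix the inputs, and then remove the cross terms. We may take $c=1$ and, after padding with zeros, $i=4^\tau$ with $\tau\ge1$. By splitting the coordinates into groups, it suffices to obtain cost $O(i)$ when $w\le i^{1/20}=2^{\tau/10}$.

By Hoeffding's inequality, a Hamming ball of radius $\tau/4$ contains at most an $e^{-\tau/8}$ fraction of $\{0,1\}^\tau$. A greedy choice therefore gives $w$ words at pairwise distance at least $\tau/4$. Append to each word its complement and take the support. This gives sets $U_1,\dots,U_w\subset\{0,\dots,2\tau-1\}$ with
$$|U_a\setminus U_{a'}|\ge\tau/4\qquad(a\ne a').$$
For an index $l=\sum_{j<2\tau}l_j2^j$ written in binary, put $l(U)=\sum_{j\in U}l_j2^j$.

Given inputs $v_1,\dots,v_w$, use $i$ switches to form
$$y_l=b_l\sum_{a=1}^w2^{l(U_a)}v_a\qquad(0\le l<i).$$
For each $a$,
$$\sum_l2^{\,l-l(U_a)}y_l=hv_a+\sum_{a'\ne a}v_{a'}\sum_lb_l\,2^{\,l-l(U_a)+l(U_{a'})}.\tag{1}$$

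Fix $a\ne a'$. The exponent $l-l(U_a)+l(U_{a'})$ does not depend on the digits $l_j$ with $j\in U_a\setminus U_{a'}$. Group together the indices that agree in all other digits. There are at most $i2^{-\tau/4}$ groups. Each contributes to (1) a constant times $v_{a'}$ times the number of ones among its bits $b_l$.

That number is an integer in $[0,i]$. Its binary digits are found by $2\tau+1$ step units, and multiplying $v_{a'}$ by it takes $2\tau+1$ switches. So all cross terms can be computed and subtracted. The total cost is at most
$$i+(4\tau+2)\,w^2\,i\,2^{-\tau/4}\le i\left(1+(4\tau+2)2^{-\tau/20}\right)=O(i).$$
All switches act in parallel, and the control network has depth $2\tau+1$. ∎

The next lemma treats the opposite regime, with few bits and many coordinates. Translating a polynomial with $m$ coefficients one digit at a time costs $m$ per digit. In fact a constant multiple of $\log m$ digits can be processed at total cost $O(m)$.

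**Lemma 2 (Translation).** *Let $t\ge2$ and $m\ge2^{14t}$. Let $h=ca$, where $c$ is a constant and the integer $a\in[0,2^t)$ is given by its bits. On polynomials of degree less than $m$, the map $P\mapsto P(\cdot+h)$ has cost $O(m)$ and depth $O(1)$.*

The proof is in Appendix A. Lemma 2 will handle the leading digits of the input. We divide the other digits into blocks.

Let $n$ exceed a suitable absolute constant, and let $b_1,\dots,b_n$ be bits. Define
$$m_0=2,\qquad m_{r+1}=m_r^{5/4}.$$
Let $R$ be the largest index with $m_R\le n^{1/61}$, so that $m_R>n^{1/80}$. For $0\le r<R$, *block $r$* consists of the positions $l$ with $2n/m_{r+1}<l\le2n/m_r$. Put
$$h_r=\sum_{l\in\text{block }r}b_l2^{-l},\qquad K_r=\lceil2m_{r+1}\rceil .$$
Since $h_r\le2^{1-2n/m_{r+1}}\le2^{-n/m_{r+1}}$, we have
$$h_r^{K_r}\le2^{-2n}.\tag{2}$$
For $\sigma\in\{0,1\}$, collect the monomials in the blocks of parity $\sigma$ into the column vector
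$$\nu_\sigma=\bigotimes_{r<R,\ r\equiv\sigma\ (\mathrm{mod}\ 2)}\left(1,h_r,\dots,h_r^{K_r-1}\right)^{\mathsf T}.$$
The parameter $\kappa$ below trades size for depth. Only $\kappa=1$ is needed for Theorem 5.

**Lemma 3 (Alternate blocks).** *For $1\le\kappa\le\log^3n$, each of $\nu_0$ and $\nu_1$ has cost $O(\kappa n)$ and depth $O(n/\kappa)$.*

*Proof.* We replace high powers of $h_r$ by products of low powers and exponentials, and build the exponentials first. Set
$$(G_r,E_r)=\begin{cases}(K_r,\,1)&\text{if }m_r<\kappa,\\ \left(\lceil m_r^{19/20}\rceil,\ \lceil2m_r^{3/10}\rceil\right)&\text{otherwise.}\end{cases}$$
In both cases $K_r\le G_rE_r\le6m_{r+1}$.

For $\delta>0$, the functions $h^se^{\delta jh}$ with $0\le s<G_r$ and $0\le j<E_r$ form a basis of the solutions of
$$\prod_{j<E_r}\left(\frac{d}{dh}-\delta j\right)^{G_r}y=0 .$$
For $k<G_rE_r$, take the solution that has the same initial data at 0 as $h^k$. Solutions depend continuously on the coefficients of the equation, so this solution tends to $h^k$ as $\delta\to0$. Hence $\nu_\sigma$ is a limit of constant linear images of
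$$\bigotimes_{r\equiv\sigma}\left(h_r^s\right)_{s<G_r}\ \otimes\ \bigotimes_{r\equiv\sigma}\left(e^{\delta jh_r}\right)_{j<E_r}.\tag{3}$$
It suffices to construct (3) for each $\delta$. We use the estimate
$$\prod_{r'\le r,\ r'\equiv r\ (\mathrm{mod}\ 2)}m_{r'}\le m_r^{\,1+16/25+(16/25)^2+\cdots}=m_r^{25/9}.\tag{4}$$

*Exponentials.* Start from the scalar 1 and visit the blocks of parity $\sigma$ with $m_r\ge\kappa$ in increasing order of $r$. At block $r$, make $E_r$ copies of each current entry and multiply copy $j$ by
$$e^{\delta jh_r}=\prod_{l\in\text{block }r}\left(1+b_l\left(e^{\delta j2^{-l}}-1\right)\right).$$
This takes one switch per entry and digit. By (4), there are at most $3^{r+1}m_r^{(3/10)(25/9)}=3^{r+1}m_r^{5/6}$ entries. The block has at most $2n/m_r$ digits. The total cost is therefore at most
$$2n\sum_{r\ge0}3^{r+1}m_r^{-1/6}=O(n),$$
because $m_r$ grows doubly exponentially. The depth is at most $\sum_{m_r\ge\kappa}2n/m_r=O(n/\kappa)$.

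*Powers.* By (4), the vector (3) has at most
$$W=6^Rm_R^{25/9}\le m_R^3\tag{5}$$
entries. For each $r$, multiply the current vector by $h_r$ repeatedly, $G_r-1$ times, and keep all the results. Since $W^{20}\le m_R^{60}\le n/m_r$, Theorem 1 performs each multiplication at cost $O(n/m_r)$. The total cost is
$$O\Big(n\sum_rG_r/m_r\Big)=O\Big(n\sum_{m_r<\kappa}m_r^{1/4}+n\sum_rm_r^{-1/20}\Big)=O(\kappa n).$$
The depth is $O(Rm_R\log n)=O(n/\kappa)$. ∎

**Remark:** The gaps between the blocks are what make the exponent $5/6$ smaller than 1. To cover all the digits, we place the even blocks at the start of a program and the odd blocks, transposed, at its end. This is possible because translations commute.

For a power series $P(u)=\sum_ka_ku^k$, write $\|P\|_{[\rho]}=\sum_k|a_k|\rho^k$.

**Lemma 4 (Power series).** *Let $g_1,\dots,g_J$ be real power series with $\|g_j\|_{[2]}\le1$ and $J\le\sqrt n$. Let $\xi=\sum_{l=1}^nb_l2^{-l}$, and let an index $j$ be given by $J$ indicator bits. There is a real function $F(j,b)$ with*
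$$|F(j,b)-g_j(\xi)|\le2^{-n}$$
*that has cost $O(\kappa n)$ and depth $O(n/\kappa)$ for each $1\le\kappa\le\log^3n$.*

*Proof.* We maintain a power series $P$, and write $\rho$ for the sum of the terms $b_l2^{-l}$ not yet processed. Initially $(P,\rho)=(g_j,\xi)$. Three operations are used, in which $h\le\rho$ is a sum of unprocessed terms.

- **(a)** Replace $(P,\rho)$ by $(P(\cdot+h),\rho-h)$.
- **(b)** Replace $(P,\rho)$ by $\left(\sum_{s<K}h^sP^{(s)}/s!,\ \rho-h\right)$.
- **(c)** Delete the terms of $P$ of degree at least $m$.

By the binomial theorem, each operation preserves the inequality $\|P\|_{[1+\rho]}\le1$. Operation (a) does not change the value $P(\rho)$. Operation (b) changes it by at most
$$h^K\sum_s|P^{(s)}(\rho-h)|/s!\le h^K\|P\|_{[1+\rho-h]}\le h^K.$$
Operation (c) changes it by at most $(\rho/(1+\rho))^m\le\min\{\rho,1/2\}^m$.

*Even blocks.* Apply (b) with $(h,K)=(h_r,K_r)$ for every even $r<R$, and then (c) with $m=2n$. The resulting coefficient vector is $C_j\nu_0$ for a constant matrix $C_j$. We compute $\nu_0$ by Lemma 3 and multiply it by each of the $J$ indicators. By (5), this takes at most $Jm_R^3\le n$ further switches. A constant linear map then gives $C_j\nu_0$ for the selected $j$.

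*Leading digits.* Put $I=\lfloor2n/m_R\rfloor$ and $t=\lfloor(\log m_R)/14\rfloor=\Theta(\log n)$. Divide the positions $1,\dots,I$ into consecutive groups of $t$, numbered $s=0,1,\dots$, padding the last with zeros.

Before group $s$ is processed, $\rho\le2^{-st}$. Apply (c) with $m=M_s$, where $M_0=2n$ and $M_s=\lceil2n/(st)\rceil$ for $s\ge1$. Then apply (a) to the digits of the group. Since $st<I$, we have $M_s\ge m_R\ge2^{14t}$, so Lemma 2 applies. This stage has cost
$$O\Big(\sum_sM_s\Big)=O\Big(n+\frac nt\log n\Big)=O(n)$$
and depth $O(n/m_R)=O(n/\kappa)$.

*Odd blocks.* Apply (b) with $(h,K)=(h_r,K_r)$ for every odd $r<R$. Now $\rho=0$, and we define $F=P(0)$. If $v$ is the coefficient vector at the start of this stage, then $F=\nu_1^{\mathsf T}C'v$ for a constant matrix $C'$. Lemma 3 and transposition give cost $O(\kappa n)$ and depth $O(n/\kappa)$.

By (2) and the choice of the $M_s$, each operation changes $P(\rho)$ by at most $2^{-2n}$. There are fewer than $2^n$ operations, which proves the error bound. ∎

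**Theorem 5.** *There is an absolute constant $C$ with the following property. For every piecewise analytic $f:[0,1]\to\mathbb R$ and all sufficiently small $\varepsilon$,*
$$N(f,\varepsilon)\le C\log\frac1\varepsilon .$$

*Proof.* By Cauchy's estimates, we can subdivide the pieces into $J$ intervals, with left endpoints $\alpha_j$ and lengths at most $\ell$, so that on the $j$th interval
$$f(x)=A\,g_j(u),\qquad u=\frac{x-\alpha_j}{\ell}\in[0,1],\qquad\|g_j\|_{[2]}\le1,\quad\|g_j'\|_{[2]}\le1 .\tag{6}$$
Here $J$, $\ell$ and $A$ depend only on $f$. One layer of at most $2J$ step units makes the indicators of the intervals available, and hence also $u$.

Take $n=\lceil\log(3A/\varepsilon)\rceil$, so that $J\le\sqrt n$ for small $\varepsilon$. Extract $n$ bits of $u$ by (G2). Their value $\xi$ satisfies $|g_j(u)-g_j(\xi)|\le2^{-n}$. By Lemma 4 with $\kappa=1$, a further $O(n)$ units compute $F(j,b)$ to within $2^{-n}$. Multiplying by $A$ gives total error at most $3A2^{-n}\le\varepsilon$. ∎

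**Remark:** The bound is uniform under the hypothesis of Theorem 4 of Liang & Srikant (2017), namely $|f^{(k)}|\le k!$ for $1\le k\le\lceil\log(2/\varepsilon)\rceil+1$. On each quarter of $[0,1]$, such an $f$ is within $\varepsilon/2$ of its Taylor polynomial of degree $\lceil\log(2/\varepsilon)\rceil$. The four constant terms are supplied by the indicators. The remaining polynomials, rescaled with $\ell=1/4$, satisfy $\|g_j\|_{[2]}\le1$, which also gives $|g_j'|\le1$ on $[0,1]$. So the $O(\log^2(1/\varepsilon))$ in that theorem becomes $O(\log(1/\varepsilon))$ for all $\varepsilon\le1/2$.

**Corollary 6 (ReLU networks).** *If $f$ is also continuous, Theorem 5 holds for networks that use only ReLUs.*

We next prescribe the depth.

**Theorem 7.** *Let $f$ be analytic on $[0,1]$. There is a constant $C_f$ such that, for all sufficiently small $\varepsilon$ and all $1\le L\le\log(1/\varepsilon)$,*
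$$N_L(f,\varepsilon)\le C_f\,L\,\varepsilon^{-1/(2L)}.$$

**Remark:** Corollary 6 and Theorem 7 are proved in Appendices B and C. Neither $C_f$ nor the threshold for $\varepsilon$ depends on $L$.

### 3.2 Approximation of multivariate functions

Theorem 1 has a stronger effect in several variables. A set $\Lambda$ of multi-indices is *downward closed* if $\alpha\in\Lambda$ and $0\le\beta\le\alpha$ imply $\beta\in\Lambda$.

**Theorem 8.** *Let $p\ge1$, and let $\Lambda\subset\{0,\dots,p\}^d$ be downward closed with $M$ elements. Let $f(x)=\sum_{\alpha\in\Lambda}c_\alpha x^\alpha$ on $[0,1]^d$, with $\sum_\alpha|c_\alpha|\le1$. For $0<\varepsilon<1$, put $n=\lceil\log(2dp/\varepsilon)\rceil$. Then*
$$N(f,\varepsilon)=O\left(d\log(2p)\,n+M\,n^{19/20}\right).$$
*Only the output weights depend on the coefficients $c_\alpha$.*

*Proof.* For each coordinate $k$, let $y_{k,0}$ be the $n$-bit truncation of $x_k$ given by (G2). For $0\le j<\lfloor\log p\rfloor$, let $y_{k,j+1}$ be the $n$-bit truncation of $y_{k,j}^2$. Each of these numbers, together with its bits, costs at most $2n$ units by (G1) and (G2). By induction,
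$$0\le x_k^{2^j}-y_{k,j}\le(2^{j+1}-1)2^{-n}.$$
Let $Y_\alpha$ be the product of those $y_{k,j}$ for which bit $j$ of $\alpha_k$ is 1. All factors lie in $[0,1]$, so
$$|x^\alpha-Y_\alpha|\le2(\alpha_1+\dots+\alpha_d)2^{-n}\le\varepsilon .$$
It therefore suffices to make every $Y_\alpha$ available.

Order the pairs $(k,j)$, of which there are at most $d\log(2p)$. Let $w_{k,j}$ count the nonzero $\alpha\in\Lambda$ whose last factor in this order is $y_{k,j}$. For each such $\alpha$ we have $Y_\alpha=y_{k,j}Y_\beta$, where $\beta\in\Lambda$ and $Y_\beta$ has only earlier factors. One application of Theorem 1 gives all $w_{k,j}$ of these products at cost $O(n+w_{k,j}n^{19/20})$. Since $\sum w_{k,j}=M-1$, summing over the pairs proves the bound. ∎

**Remark:** For a fixed polynomial, the second term is $o(\log(1/\varepsilon))$. The number of neurons per bit of accuracy is thus $O(d\log(2p))$, whatever the arithmetic complexity of $f$. The parameter count of Paterson & Stockmeyer (1973) shows that evaluating a generic multilinear polynomial takes $\Omega(2^{d/2})$ multiplications. Simulating these one at a time is exponentially more expensive than the $O(d)$ neurons per bit obtained here.

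## 4 Lower bounds on function approximations

The matching lower bounds follow from the known method of counting affine pieces (Telgarsky, 2016; Liang & Srikant, 2017; Yarotsky, 2017). We state the form we need and prove it for our model in Appendix D.

**Theorem 9.** *Suppose $f:[0,1]^d\to\mathbb R$ is twice continuously differentiable near an interior point. Suppose its Hessian there has $k\ge1$ nonzero eigenvalues of the same sign. Then, for all sufficiently small $\varepsilon$ and all $1\le L\le\log(1/\varepsilon)$,*
$$N(f,\varepsilon)\ge\frac k2\log\frac1\varepsilon-O_f(1),\qquad N_L(f,\varepsilon)\ge c_f\,L\,\varepsilon^{-1/(2L)},$$
*where $c_f>0$.*

Combining this with Theorems 5, 7 and 8 answers the questions of Section 2.3.

**Corollary 10.** *There is an absolute constant $C$ such that the following hold.*

1. *If $f$ is piecewise analytic on $[0,1]$ and not piecewise affine, then*
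$$\frac12\le\liminf_{\varepsilon\to0}\frac{N(f,\varepsilon)}{\log(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{N(f,\varepsilon)}{\log(1/\varepsilon)}\le C .$$
2. *If $f$ is analytic on $[0,1]$ and not affine, then for small $\varepsilon$, uniformly in $1\le L\le\log(1/\varepsilon)$,*
$$N_L(f,\varepsilon)=\Theta_f\left(L\,\varepsilon^{-1/(2L)}\right).$$
3. *If $f$ is a polynomial in $d$ variables with degree at most $p$ in each, and its Hessian determinant is not identically zero, then*
$$\frac d4\le\liminf_{\varepsilon\to0}\frac{N(f,\varepsilon)}{\log(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{N(f,\varepsilon)}{\log(1/\varepsilon)}\le Cd\log(2p).$$

For part 3, a nonsingular Hessian has at least $d/2$ eigenvalues of one sign, and normalizing the coefficients changes $\varepsilon$ only by a constant factor.

**Remarks:** (i) Liang and Srikant asked how quickly the ratio of deep size to shallow size tends to zero. For non-affine analytic $f$, the ratio $N/N_L$ is $\Theta_f(\varepsilon^{1/(2L)}\log(1/\varepsilon)/L)$. Depth of order $\log(1/\varepsilon)$ is both necessary and sufficient for the optimal order of size.

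(ii) For $m\ge2$, the permanent of an $m\times m$ matrix takes $\Theta(m^2)$ neurons per bit of accuracy. It is multilinear, and its Hessian at the all-ones matrix $E$ is the nonsingular matrix $(m-2)!\,(E-I)\otimes(E-I)$.

## 5 Conclusions

For analytic functions of one variable, counting affine pieces gives the correct network size up to a constant factor at every depth. With unrestricted depth, all piecewise analytic functions cost a bounded number of neurons per bit of accuracy, just as $x^2$ does. For polynomials of bounded degree in each variable, the cost per bit is at most linear in the dimension.

These are asymptotic statements about the number of neurons. The networks use skip connections, dense linear maps and large, precisely chosen weights, and the absolute constants are very large. We do not claim the same bounds for the number of weights or for strictly layered networks. Theorem 5 shows that the factor $\log(2p)$ in Corollary 10 is unnecessary when $d=1$. We do not know whether it can be removed for $d\ge2$.

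## Appendix A: Proof of Lemma 2

We construct in turn multiplication by an entry of a small table, multiplication by an exponential, and translation. Every switch below is a function of $a$. By (G3), one control layer of $2^t\le m$ units serves all of them, so we need only count switches. Each construction has depth $O(1)$.

**Small tables.** *For $T_1,\dots,T_t\in\mathbb C$ and any function $j(a)\in\{1,\dots,t\}$, the matrix $T_{j(a)}I_{2^t}$ needs at most $4\cdot2^t$ switches.*

Index the coordinates by $y\in\{0,1\}^t$. Let $X_j$ be the permutation matrix that flips $y_j$, and let $Z_j=\operatorname{diag}((-1)^{y_j})$. Then $Z_jX_jZ_j=-X_j$, while $Z_jX_iZ_j=X_i$ for $i\ne j$. For the constant matrix $\Gamma=\sum_i\sqrt{T_i}\,X_i$, it follows that
$$\left(\frac{\Gamma-Z_j\Gamma Z_j}{2}\right)^2=\left(\sqrt{T_j}\,X_j\right)^2=T_jI .$$
The left side uses $Z_{j(a)}$ four times. Each use takes $2^t$ switches, since a sign has the form $1-2\chi$ for a bit $\chi$.

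**Exponentials.** *For $\mu\in\mathbb C\setminus\{0\}$ and $w\ge2^{7t}$, the matrix $\mu^aI_w$ needs $O(w)$ switches.*

Put $k=\lceil t/\log t\rceil\le t$ and $q=t^3$, so that $q^k\le2^{6t}$. Write $a=\sum_{j<k}a_jt^j$ with $0\le a_j<t$, and let $\mathbf a=(a_j)_j$. On the space with basis $e_y$, $y\in\{0,\dots,q-1\}^k$, define
$$Se_y=e_{y+\mathbf a\bmod q},\qquad Qe_y=\mu^{\sum_jy_jt^j}e_y .$$
The matrix $Q$ is constant. For $y\in Y=\{0,\dots,q-t\}^k$, no coordinate wraps around, so
$$Q^{-1}S^{-1}QS\,e_y=\mu^ae_y .\tag{7}$$
Moreover, $|Y|/q^k\ge1-kt/q\ge1/2$.

The Fourier transform of $(\mathbb Z/q\mathbb Z)^k$ is a constant matrix that diagonalizes $S$. The eigenvalues are $\omega^{\langle\mathbf a,y\rangle}$, where $\omega$ is a primitive $q$th root of unity. Writing $\langle\mathbf a,y\rangle\bmod q$ with three digits in base $t$ expresses each eigenvalue as a product of three factors. Each factor takes at most $t$ values as $a$ varies.

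By the small-table construction, $\omega^{\langle\mathbf a,y\rangle}I_{2^t}$ needs $O(2^t)$ switches. Hence $S\otimes I_{2^t}$ needs $O(q^k2^t)$ switches, and the same argument applies to its inverse. By (7), $\mu^aI_{w_0}$ needs $O(w_0)$ switches, where $w_0=|Y|2^t\le2^{7t}$. Taking $\lceil w/w_0\rceil$ copies proves the claim.

**Translation.** In the monomial basis, translation by $h$ is $e^{hD}$, where the differentiation matrix $D$ is strictly triangular. For $\delta>0$, the matrix $D_\delta=D+\delta\operatorname{diag}(0,\dots,m-1)$ has distinct eigenvalues. After a constant change of basis, $e^{hD_\delta}$ is therefore $\operatorname{diag}(\lambda^{sa})_{0\le s<m}$ with $\lambda=e^{\delta c}$.

Let $w=\lceil\sqrt m\rceil\ge2^{7t}$, and pad to $w^2\le4m$ coordinates. Write $s=s_1+ws_2$ with $0\le s_1,s_2<w$. The diagonal matrix factors as
$$\operatorname{diag}(\lambda^{s_1a})\cdot\operatorname{diag}(\lambda^{ws_2a}).$$
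Up to a permutation, each factor is a direct sum of $w$ matrices of the form $\mu^aI_w$. The total number of switches is $O(w^2)=O(m)$, independently of $\delta$. Letting $\delta\to0$ completes the proof. ∎

## Appendix B: Proof of Corollary 6

We take the median of shifted copies, following Lu et al. (2021). Let $\Phi$ be the network of Theorem 5 with error $\varepsilon/2$, and let $N$ be its size. There is a finite partition of $[0,1]$ into intervals on which all its pre-activations are affine. Let $Z$ be the finite set consisting of the endpoints of these intervals and the zeros of the nonconstant affine pieces.

Choose $0<\delta<1/2$ so that distinct points of $Z$ are more than $3\delta$ apart, and so that $|f(x)-f(x')|\le\varepsilon/2$ whenever $|x-x'|\le2\delta$. Call a point *good* if its distance from $Z$ is at least $\delta/3$. For some $\eta>0$, no pre-activation lies in $(-\eta,0)$ at a good point. Replace each step unit by
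$$\frac{\max\{0,z+\eta\}-\max\{0,z\}}{\eta}.$$
By induction over the layers, the resulting ReLU network $\Psi$ equals $\Phi$ at all good points.

For $x\in[0,1]$, the three points $(1-2\delta)x+j\delta$, $j=0,1,2$, lie in $[0,1]$ and within $2\delta$ of $x$. At least two of them are good. The median of the three values of $\Psi$ is therefore within $\varepsilon$ of $f(x)$. The median of three numbers is their sum minus their maximum and minimum, so the final network has $6N+O(1)$ ReLUs. ∎

## Appendix C: Proof of Theorem 7

Implied constants in this appendix may depend on $f$. It is enough to obtain error $O(\varepsilon)$, since dividing $\varepsilon$ by a constant changes the claimed size by at most a constant factor. Put
$$n=\log(1/\varepsilon),\qquad B=\varepsilon^{-1/(2L)}\ge\sqrt2,$$
so that $n=2L\log B$.

**Case 1: $B<n^2$.** Let $\lambda=\log(2B)=O(\log n)$. Then $L\ge n/(2\lambda)$.

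Use one layer to obtain $u$ and the interval indicators in (6). Use the next $L'=\lfloor L-L/(2\lambda)\rfloor-1$ layers to extract $\beta=\lceil\log B\rceil+2$ bits of $u$ per layer, by (G2) in base $2^\beta$. This takes $O(LB)$ units. The number of bits is at most $4n$, and for small $\varepsilon$,
$$\beta L'\ge(\lambda+1)\left(L-\frac L{2\lambda}-2\right)\ge\lambda L-2\lambda-2\ge\frac n2 .$$
If $\xi$ is the value of these bits, then $0\le u-\xi\le\sqrt\varepsilon$. Hence
$$g_j(u)=g_j(\xi)+(u-\xi)g_j'(\xi)+O(\varepsilon).$$

Pad to $\lceil4n\rceil$ bits and apply Lemma 4 to the families $(g_j)$ and $(g_j')$. Run the two programs in parallel on the inputs $1$ and $u-\xi$, respectively. At least $L/(2\lambda)\ge n/(4\lambda^2)$ layers remain. These suffice if $\kappa$ is a large constant multiple of $\lambda^2$, which is an admissible choice for small $\varepsilon$. The additional size is $O(\lambda^2n)=O(\lambda^3L)=O(LB)$.

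**Case 2: $B\ge n^2$.** For $L=1$, use piecewise linear interpolation at $O(B)$ equally spaced points. Now let $L\ge2$. For $1\le j\le L$, put
$$B_j=\lceil eBj/L\rceil,\qquad H_j=(B_1\cdots B_j)^{-1},\qquad M_j=\lceil12L/j\rceil .$$
Since $L\le n\le\sqrt B$, we have $\sqrt B\le B_j\le4Bj/L$. Together with $L!\ge(L/e)^L$, this gives
$$H_j\le B^{-j/2},\qquad H_L\le B^{-L},\qquad H:=H_{L-1}\le4B^{1-L}.$$
For $j\le L-1$, layer $j$ extracts the next digit of $x$ in base $B_j$. Let $x_j$ be the resulting truncation and $r_j=x-x_j\in[0,H_j]$. We compute the tangent line at $x_{L-1}$ and the remainder separately.

*The tangent line.* Let $P_1$ be the Taylor polynomial of $f(x_1+\cdot)$ of degree less than $M_1$. For $j\ge2$, obtain $P_j$ from $P_{j-1}(\cdot+x_j-x_{j-1})$ by deleting the terms of degree at least $M_j$.

Choose $\varrho>0$ and $A$ with $\|f(x+\cdot)\|_{[2\varrho]}\le A$ for all $x\in[0,1]$. For small $\varepsilon$ we have $\varrho\ge B^{-1/4}\ge H_1$. The translations after $x_1$ total at most $H_1$, so every series that is truncated has $\|\cdot\|_{[\varrho]}\le A$. On the complex disc $|z|\le H_j$, the $j$th truncation thus causes error at most
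$$A(H_j/\varrho)^{M_j}\le AB^{-3L}.$$
Translation by $x_j-x_{j-1}$ maps this disc into the disc $|z|\le H_{j-1}$. The errors therefore add, and
$$|P_{L-1}(z)-f(x_{L-1}+z)|\le LAB^{-3L}\le A\varepsilon\qquad(|z|\le H).$$
By Cauchy's estimate,
$$P_{L-1}(0)+r_{L-1}P_{L-1}'(0)=f(x_{L-1})+r_{L-1}f'(x_{L-1})+O(\varepsilon).\tag{8}$$

Let $V_0=(1,x)$, and let $V_j$ list the coefficients of $P_j$ and of $r_jP_j$. Then $V_j$ is obtained from $V_{j-1}$ by a matrix that depends only on the $j$th digit. Layer $j+1$ multiplies the entries of $V_{j-1}$ by the $B_j$ indicators of that digit, using (G1). This makes $V_j$ available with $B_j\dim V_{j-1}=O(B)$ ReLUs. The left side of (8) is therefore available after layer $L$, at total size $O(LB)$.

*The remainder.* Write $r=r_{L-1}$ and $s=r/H\in[0,1]$. Then
$$f(x)-f(x_{L-1})-rf'(x_{L-1})=\int_0^rv\,f''(x-v)\,dv=\frac{H^2}{2}f''(x)s^2-\frac{H^3}{3}f'''(x)s^3+O(H^4).$$
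Since $L\ge2$, we have $H^4=O(B^{-2L})=O(\varepsilon)$.

With $O(B)$ ReLUs, the first layer gives piecewise linear interpolants $\varphi_2$ and $\varphi_3$ of $f''$ and $f'''$ with error $O(B^{-2})$. The bounded quantities $\varphi_2$, $\varphi_3$ and $s$ are all available after layer $L-1$. By polarization, $\varphi_2s^2$ and $\varphi_3s^3$ are fixed linear combinations of powers of linear forms in these quantities. Layer $L$ interpolates each such power with $O(B)$ ReLUs and error $O(B^{-2})$.

The remainder is thus computed with error $O(H^2B^{-2}+\varepsilon)=O(\varepsilon)$. Adding it to the left side of (8) completes the proof. ∎

## Appendix D: Proof of Theorem 9

After replacing $f$ by $-f$ if necessary, there is a $k$-dimensional cube $Q$ of some side $\ell>0$ on which $f$ is strongly convex with some parameter $\mu>0$. Let $\tilde f$ be an $\varepsilon$-approximation of size $N$. If $\tilde f$ is affine on a segment $[a,b]\subset Q$, then
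$$\frac\mu4|b-a|^2\le f(a)+f(b)-2f\left(\frac{a+b}2\right)\le4\varepsilon .$$
Such a segment therefore has length at most $4\sqrt{\varepsilon/\mu}$. Put $c=\min\{1,\mu\ell^2/16\}$.

Partition $Q$ according to which pre-activations are nonnegative. There are at most $2^N$ parts. By induction over the layers, each part is convex and $\tilde f$ is affine on it. Each part thus has $k$-dimensional volume at most $(4\sqrt{\varepsilon/\mu})^k$. It follows that $2^N\ge(c/\varepsilon)^{k/2}$, which is the first bound.

Now restrict to an edge of $Q$, and let layer $j$ have $n_j$ units. On an interval where all earlier units are affine, each unit of layer $j$ makes at most one cut. The edge therefore splits into at most $\prod_j(n_j+1)\le(1+N/L)^L$ intervals on which $\tilde f$ is affine. Hence
$$N\ge L\left((c/\varepsilon)^{1/(2L)}-1\right).$$
If $\varepsilon\le c^2$ and $L\le\log(1/\varepsilon)$, then $(c/\varepsilon)^{1/(2L)}\ge2^{1/4}$. Consequently,
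$$N\ge(1-2^{-1/4})\sqrt c\;L\,\varepsilon^{-1/(2L)},$$
which is the second bound. ∎
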